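\documentclass{article}

\usepackage[margin=1.25in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsfonts,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{corr}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\title{Optimal Random Features Sampling is a One-Line Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Random features turn the evaluation of a kernel into a sampling problem. Sernau, Bonacina and Saurous found the sampling distribution with the least expected variance, and showed that this variance is the same for every representation when the two inputs are identically distributed.

We prove their theorem by computing one second moment in two ways. Up to an additive constant, the expected variance is the variance of a single scalar, so the best sampler is the one that makes this scalar constant. The optimal distribution, its uniqueness and its error can all be read from the same line.
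\end{abstract}

\section{Introduction}

Comparing a query with every point of a large dataset is expensive. The random features of \citet{rahimi} avoid this by separating the two arguments of the kernel, so that the data can be summarized before the query arrives. The same device underlies linear-time attention \cite{performer}.

\begin{defn}
A measurable real function \(\phi\) and a distribution \(\Omega\) form a \emph{random feature representation} of a positive-definite kernel \(K\) if, for all inputs \(x_1,x_2\),
\begin{equation*}
K(x_1,x_2)=\E_{\omega\sim\Omega}\left[\phi(x_1,\omega)\phi(x_2,\omega)\right].
\end{equation*}
\end{defn}

\citet{sernau} determined how best to sample this expectation, and \citet{farzam} have since revisited the result for softmax attention. The original proof locates a stationary point with a Lagrange multiplier and substitutes it back, leaving implicit why that point is a global minimum.

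The shortest argument we know of in earlier work is the textbook one for the scalar sampling rule of \citet{kahn}, which carries over to this setting. It bounds the second moment from below by Jensen or Cauchy--Schwarz, then checks that a candidate density meets the bound \cite{robert}. Uniqueness comes from the equality case. See \cite{vayness} for a recent Hilbert space version. The optimal rule is also known for matrix products \cite{dkm} and for vector-valued integrands \cite{alain}.

We replace the bound, the check and the equality case with one identity, which compares our estimator with a scalar that has the same second moment. The same identity gives both corollaries of \cite{sernau}, without the further application of Cauchy--Schwarz made there.

The textbook argument is already short, and our saving is in steps rather than in new tools: the nonnegativity of variance, on which we rely, is also the fact behind Jensen's inequality for the square. The closest precedent for our identity is a formula of \citet{katharopoulos} for stochastic gradients, which amounts to the case where the original and sampling distributions are both uniform on a finite set. Measuring a sampler by the variance of its weights is likewise standard \cite{luengo}. Our proofs use none of these results.

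\section{Two importance samplers}

Let \(x_1\sim\mathcal{X}_1\) and \(x_2\sim\mathcal{X}_2\) be independent, and write \(\E_x\) for the expectation over both. Densities are taken with respect to a fixed \(\sigma\)-finite measure \(d\omega\), the support of a density is the set where it is positive, and \(0\cdot\infty=0\). Put
\begin{equation*}
a_i(\omega)=\E_x\left[\phi(x_i,\omega)^2\right],\qquad
q_\phi=\sqrt{a_1a_2},\qquad
Z=\E_\Omega[q_\phi].
\end{equation*}
By independence, \(q_\phi\) is the root mean square of the quantity being sampled:
\begin{equation}\label{rms}
q_\phi(\omega)^2=\E_x\left[\phi(x_1,\omega)^2\phi(x_2,\omega)^2\right].
\end{equation}

Now draw \(\omega\) from a distribution \(\Psi\), and reweight both the product of features and its root mean square,
\begin{equation*}
Y=\frac{p_\Omega(\omega)}{p_\Psi(\omega)}\,\phi(x_1,\omega)\phi(x_2,\omega),
\qquad
R=\frac{p_\Omega(\omega)}{p_\Psi(\omega)}\,q_\phi(\omega).
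\end{equation*}
The first is the usual estimator of the kernel. The second depends on \(\omega\) alone. If \(\Psi\) and \(\Omega\) have the same support, as is assumed in \cite{sernau}, then cancelling \(p_\Psi\) gives
\begin{equation}\label{means}
\E_\Psi[Y]=K(x_1,x_2),\qquad \E_\Psi[R]=Z.
\end{equation}

Because \(q_\phi\) may have zeros, we allow slightly more. Call \(\Psi\) \emph{admissible} if \(p_\Omega q_\phi=0\) almost everywhere on \(N=\{p_\Psi=0\}\). Then \eqref{means} still holds for almost every \((x_1,x_2)\). Indeed, \eqref{rms} gives \(\E_x\int_N p_\Omega\,\phi(x_1,\omega)^2\phi(x_2,\omega)^2\,d\omega=\int_N p_\Omega q_\phi^2\,d\omega=0\), so omitting \(N\) changes neither mean.

\section{Optimal sampling}

We measure a sampler by its mean squared error, averaged over the inputs.

\begin{defn}
The \emph{expected sample variance} of an admissible \(\Psi\) is \(\mathcal{V}_\Psi=\E_x\Var_\Psi[Y]\).
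\end{defn}

A density proportional to \(p_\Omega q_\phi\) exists exactly when \(0<Z<\infty\), which we assume unless we say otherwise. The following is Theorem 1 of \cite{sernau}, with uniqueness and the exact cost of any other sampler added.

\begin{thm}\label{optimal}
Among admissible distributions, \(\mathcal{V}_\Psi\) is minimized by the distribution \(\Psi^*\) with density \(p_\Omega q_\phi/Z\), and by no other. The minimum is
\begin{equation*}
\hat{\mathcal{V}}=\left(\E_\Omega[q_\phi]\right)^2-\E_x\left[K(x_1,x_2)^2\right],
\end{equation*}
and every admissible \(\Psi\) satisfies \(\mathcal{V}_\Psi=\hat{\mathcal{V}}+\Var_\Psi[R]\).
\end{thm}

\begin{proof}
Equation \eqref{rms} says that \(\E_x[Y^2]=R^2\). A second moment is a variance plus a squared mean, so by \eqref{means} and Tonelli's theorem,
\begin{equation}\label{identity}
\boxed{\;\mathcal{V}_\Psi+\E_x\left[K(x_1,x_2)^2\right]
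=\E_x\E_\Psi\left[Y^2\right]
=\E_\Psi\left[R^2\right]
=\Var_\Psi[R]+Z^2.\;}
\end{equation}
The variance of \(R\) vanishes exactly when \(R=Z\) almost surely, that is, when \(p_\Psi=p_\Omega q_\phi/Z\) almost everywhere. This choice makes the right side finite, so \(\E_x[K(x_1,x_2)^2]\) is finite and may be subtracted from both sides.
\end{proof}

The identity also covers the boundary cases. If \(Z=0\), then \(R=0\) and every sampler has \(\mathcal{V}_\Psi=0\). If \(Z=\infty\), then \(\E_\Psi[R^2]=\infty\), and every sampler has \(\mathcal{V}_\Psi=\infty\) provided \(\E_x[K(x_1,x_2)^2]\) is finite. Thus the formula for \(\hat{\mathcal{V}}\) is correct whenever it is defined.

Insisting on equal supports does not change this value either. If \(q_\phi>0\), then \(\Psi^*\) already has the support of \(\Omega\). In general the mixture \((1-\varepsilon)\Psi^*+\varepsilon\Omega\) does, for \(0<\varepsilon<1\). Under it \(R\le Z/(1-\varepsilon)\), so \(\E_\Psi[R^2]\le Z^2/(1-\varepsilon)\), and its expected sample variance tends to \(\hat{\mathcal{V}}\) as \(\varepsilon\to0\).

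It remains to remove \(\phi\) from the answer.

\section{The representation drops out}

The means of \(a_1\) and \(a_2\) are determined by the kernel, since exchanging expectations gives
\begin{equation*}
A_i:=\E_\Omega[a_i]=\E_x\left[K(x_i,x_i)\right].
\end{equation*}
Both corollaries of \cite{sernau} follow from trying the sampler that weights by \(a_1\) alone. This is the length-squared sampling of randomized linear algebra \cite{fkv,dkm}.

\begin{corr}\label{bound}
For every representation of \(K\),
\begin{equation*}
\hat{\mathcal{V}}\le\E_x\left[K(x_1,x_1)K(x_2,x_2)-K(x_1,x_2)^2\right].
\end{equation*}
\end{corr}

The right side is \(A_1A_2-\E_x[K(x_1,x_2)^2]\). Both \(A_i\) are positive because \(Z>0\), so there is nothing to prove if either is infinite. Otherwise let \(\Psi_1\) have density \(p_\Omega a_1/A_1\). It is admissible, and under it \(R^2=A_1^2a_2/a_1\). By Theorem \ref{optimal} and \eqref{identity},
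\begin{equation}\label{one_sided}
\hat{\mathcal{V}}+\E_x\left[K(x_1,x_2)^2\right]
\le\E_{\Psi_1}\left[R^2\right]
=A_1\,\E_\Omega\left[a_2\mathbf{1}_{\{a_1>0\}}\right]
\le A_1A_2.
\end{equation}

\begin{corr}\label{tight}
When \(\mathcal{X}_1=\mathcal{X}_2\), the two sides of Corollary \ref{bound} are equal. In particular, all representations of \(K\) have the same optimal variance.
\end{corr}

Here \(a_1=a_2=q_\phi\). Hence \(\Psi_1=\Psi^*\) and the indicator is redundant, so both inequalities in \eqref{one_sided} are equalities.

The indicator is also redundant whenever \(a_1\) is positive, as it is for positive features. All such representations therefore have exactly the same expected sample variance under their respective samplers \(\Psi_1\), even when the two input distributions differ. Equality of the input distributions serves only to guarantee that this common value is the minimum.

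\end{document}
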